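# The Value of Coordination for Power Splitting in SWIPT Relay Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sum-rate maximization in relay interference channels whose amplify-and-forward or decode-and-forward relays are powered by splitting their received signals. Interference is treated as noise. The number of links and the channel gains are arbitrary, subject only to a bound $I$ on the interference-to-noise ratio at each destination. We determine the worst-case ratio of the optimal sum-rate to the achievable one at three levels of coordination. Without messages between links, the best ratio is exactly $1+I$, and the Nash equilibrium of the power splitting game attains it. With $o(\log N)$ rounds of local messages among $N$ links, the best ratio lies between $(1+I)/2$ and $1+I/2$. A centralized randomized polynomial-time algorithm achieves $(1+o(1))\,I/(2e\ln I)$ as $I\to\infty$. Improving on $I/(4e\ln I)$ is NP-hard, and so is improving on $I/(2e\ln I)$ under the Unique Games Conjecture, a proof of which was recently announced. The same bounds hold for conventional power control.

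## I. Introduction

Simultaneous wireless information and power transfer (SWIPT) uses one radio signal to deliver both data and energy [2]. It allows a relay to operate without a power supply: the relay harvests part of the incoming signal and spends that energy on forwarding the rest [3].

When several such links share a band, their power splitting ratios are coupled through interference. Chen, Li, Jiang, Ma and Vucetic [1] modeled this as a game. They proved that it has a unique Nash equilibrium (NE) and that best responses converge to it. They motivated the game by the non-convexity of the sum-rate problem, and found in two-link simulations that the NE is nearly optimal unless interference is strong. A related multicell problem was treated by successive convex approximation in [4]. These works do not bound the loss against the global optimum, or the amount that a better algorithm could recover.

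The same gap exists for conventional power control. Sum-rate maximization is NP-hard [5], and pricing, successive geometric programming and weighted MMSE methods [6]–[8] in general guarantee only stationarity. Constant-factor approximations for related problems use geometric path loss [9]. For arbitrary gains, Halldórsson and Mitra [10] gave a semidefinite programming (SDP) algorithm for link selection, which applies when more than half of the links can be served together. The low-SNR sum-rate also contains the independence number of a graph as a special case (cf. [11]). Hence [12], [13] imply hardness within a factor $\Omega(I/\ln^2 I)$, where $I$ bounds the interference-to-noise ratio (INR). We are not aware of matching bounds.

We therefore ask: *how much better than selfish power splitting can an algorithm be guaranteed to do?* For amplify-and-forward (AF), decode-and-forward (DF) and hybrid networks with arbitrary gains, our contributions are as follows.

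- We show that the price of anarchy of the game in [1] is exactly $1+I$. No algorithm without inter-link messages has a better worst-case guarantee, even with shared randomness.
- We give a pricing algorithm with ratio $1+I/2$, whose number of iterations depends only on $I$. No algorithm with $o(\log N)$ rounds beats $(1+I)/2$.
- We give a randomized polynomial-time algorithm with ratio $(1+o(1))I/(2e\ln I)$ for large $I$. We prove a matching hardness result under the Unique Games Conjecture (UGC), and one within a factor of two without it.

Thus, for large $I$, local messages improve the guarantee of the NE by a factor of $2$, and efficient central control improves it by a factor of $2e\ln I$.

Section II gives the model. Sections III and IV treat distributed and centralized algorithms. Section V covers conventional power control, Section VI evaluates the bounds, and Section VII concludes.

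## II. System Model

### A. Achievable Rates

We use the model of [1] with unit noise power. There are $N$ links $S_i\to R_i\to D_i$. Source $S_i$ has power $P_i$, the gains from $S_i$ to $R_j$ and from $R_i$ to $D_j$ are $g_{ij}$ and $h_{ij}$, and the harvesting efficiency is $\eta$. Relay $R_i$ harvests a fraction $\rho_i\in[0,1]$ of its received power. Define

$$X_i=P_i|g_{ii}|^2,\qquad Y_i=\sum_{j\ne i}P_j|g_{ji}|^2,\qquad Z_i=\eta(X_i+Y_i)|h_{ii}|^2,$$

and assume $X_i,Z_i>0$. The INR at $D_i$ is

$$W_i(\boldsymbol\rho)=\sum_j b_{ij}\rho_j,\qquad b_{ij}=\eta(X_j+Y_j)|h_{ji}|^2\ \ (j\neq i),\qquad b_{ii}=0 .$$

Any values $Z_i>0$ and $b_{ij}\ge0$ ($i\ne j$) can be realized by choosing the second-hop gains.

For a link with ratio $\rho$ and INR $W$, the two hops have signal-to-interference-plus-noise ratios

$$\gamma_1=\frac{(1-\rho)X}{(1-\rho)Y+1},\qquad \gamma_2=\frac{\rho Z}{1+W}.$$

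Its rate is $\phi(\rho,W)=\frac12\ln(1+\gamma)$, where $\gamma=\gamma_1\gamma_2/(1+\gamma_1+\gamma_2)$ for AF and $\gamma=\min(\gamma_1,\gamma_2)$ for DF. Each link may use either protocol. We write

$$U(\boldsymbol\rho)=\sum_i\phi_i(\rho_i,W_i(\boldsymbol\rho)),\qquad \mathrm{OPT}=\max_{\boldsymbol\rho\in[0,1]^N}U(\boldsymbol\rho).$$

### B. Performance Measure

**Definition 1.** A network has *level* $I>0$ if $I_i:=\sum_jb_{ij}\le I$ for all $i$. An algorithm has *ratio* $\alpha$ at level $I$ if its output satisfies $\mathbb E\,U\ge \mathrm{OPT}/\alpha$ on every network of level $I$.

The expectation is over the randomness of the algorithm, so time sharing is included. Our algorithms use only the following properties of the rates.

**Lemma 1.** For both protocols:

(a) $\phi(\cdot,W)$ is concave on $[0,1]$ and positive on $(0,1)$. Its maximizer $B(W)>0$ is unique, and $B(W)\le(1+W)B(0)$.

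(b) $\phi(\rho,W)$ is non-increasing in $W$, and $(1+W)\phi(\rho,W)$ is non-decreasing in $W$.

(c) $\phi(\rho,0)\le\max\{2,\,4\rho(1+I)\}\,\phi(\tfrac12,I)$.

(d) $\psi(\xi,\nu):=\ln\phi(e^\xi,e^\nu-1)$ is jointly concave on $\{\xi<0,\ \nu\ge0\}$.

*Proof:* See Appendix A. ∎

Put $\beta_i=B_i(0)$, and let $w_i=\phi_i(\beta_i,0)$ be the best rate of link $i$ without second-hop interference.

Our converses use links with a strong first hop and a weak second hop. For $0<\varepsilon<1/2$, call a link *$\varepsilon$-weak* if $X=2/\varepsilon^2$, $Y=0$ and $Z\le\varepsilon$.

**Lemma 2.** In any network,

$$U(\boldsymbol\rho)\le\sum_i\frac{Z_i}{2}\,\frac{\rho_i}{1+W_i(\boldsymbol\rho)}.$$

If $\mathcal S$ is a set of $\varepsilon$-weak links with $b_{ij}=0$ for all $i,j\in\mathcal S$, then $\mathrm{OPT}\ge(1-\varepsilon)^3\sum_{i\in\mathcal S}Z_i/2$.

*Proof:* See Appendix A. ∎

Since Lemma 2 holds for both protocols, every converse below holds for pure AF networks and for pure DF networks.

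## III. Distributed Power Splitting

The *local data* of link $j$ are its index, its protocol, $X_j,Y_j,Z_j$ and the row $(b_{jk})_k$. All links also know $N$, $I$ and a shared random string.

### A. Optimality of the NE Without Message Exchange

Call $j$ *upstream* of $i$ if there is a chain $i=i_0,i_1,\dots,i_m=j$, with $m\ge0$, such that $b_{i_li_{l+1}}>0$ for all $l<m$.

**Definition 2.** An algorithm is *message-free* if each output $\rho_i$ depends only on the common information and the local data of the links upstream of $i$.

This covers every scheme in which each link adapts its ratio to its own parameters and its measurements of $W_i$, for any number of iterations. In particular, the NE $\boldsymbol\rho^*$ is message-free, being the limit of the best-response iteration of [1]. (For a DF link with $Y=0$, the best response is $X(1+W)/(X(1+W)+Z)$. This is again a standard function, so the argument of [1] applies.)

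**Proposition 1.** Let $I>0$. Every network of level $I$ satisfies

$$U(\boldsymbol\rho^*)\ge\sum_i\frac{w_i}{1+I_i}\ge\frac{\mathrm{OPT}}{1+I}. \tag{1}$$

No message-free algorithm has ratio smaller than $1+I$ at level $I$. In particular, the price of anarchy at level $I$ is exactly $1+I$.

*Proof:* See Appendix B. ∎

The bound (1) also addresses two further points raised in [1], namely average performance and source power control.

**Corollary 1.** (a) If all channel gains fade independently, then $\mathbb E\,U(\boldsymbol\rho^*)\ge\mathbb E\,\mathrm{OPT}/(1+\max_i\mathbb E I_i)$.

(b) If $I_i\le I$ and $Y_i\le I$ for all $i$, then $U(\boldsymbol\rho^*)$ is at least $1/(1+I)$ times the joint optimum over splitting ratios and source powers in $[0,P_i]$.

*Proof:* See Appendix B. ∎

### B. Power Splitting With Message Exchange

Links $i$ and $j$ are *neighbors* if $b_{ij}+b_{ji}>0$.

**Definition 3.** An algorithm uses *$k$ rounds* if each $\rho_i$ depends only on the common information and the local data of the links within distance $k$ of $i$ in the neighbor graph.

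Message size and local computation are unrestricted. An interference measurement counts as a round.

*1) Algorithm description:* We maximize the proportionally fair objective $\sum_iw_i\ln\phi_i$. Its concavity in logarithmic variables and its optimization by prices are familiar from power control [6], [7], [17], and our update is a Frank–Wolfe step [18]. The new point is that the weights $w_i$ give a nearly optimal guarantee for the sum-rate. Set

$$\kappa=2-\ln\frac{I+e}{I+1},\qquad \varepsilon=\frac16\ln\frac{\kappa\,(1+I/2)}{1+I},\qquad D=1+\ln(1+I).$$

Appendix C shows that $0<\varepsilon<1$. Let

$$J_i=\big[\ln\beta_i-1-\varepsilon,\ \ln\min\{1,(1+I)\beta_i\}-\varepsilon\big].$$

To smooth the DF minimum, let $\tilde\psi_i(\xi,\nu)$ be the average of $\psi_i(\xi-x,\nu+y)$ over $(x,y)\in[0,\varepsilon^2]^2$.

> **Algorithm 1: Pricing-based power splitting**
>
> Each link starts from any $\xi_i\in J_i$. For $t=0,\dots,T-1$, where $T=\lceil18D^2/\varepsilon^4\rceil$:
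>
> 1. Link $i$ uses $\rho_i=e^{\xi_i}$, measures $W_i$, and evaluates $\partial_1\tilde\psi_i$ and $\partial_2\tilde\psi_i$ at $(\xi_i,\ln(1+W_i))$.
> 2. Link $i$ announces the price $\lambda_i=-w_i\,\partial_2\tilde\psi_i/(1+W_i)$.
> 3. Link $j$ lets $\zeta_j$ be the upper end of $J_j$ if $w_j\,\partial_1\tilde\psi_j\ge\rho_j\sum_i\lambda_ib_{ij}$, and the lower end otherwise. It sets $\xi_j\leftarrow\xi_j+\frac{2}{t+2}(\zeta_j-\xi_j)$.
>
> Output $\rho_i=e^{\xi_i}$.

**Proposition 2.** For every $I>0$, Algorithm 1 has ratio $1+I/2$ at level $I$.

*Proof:* See Appendix C. ∎

**Proposition 3.** For every fixed $I>1$, no algorithm using $o(\log N)$ rounds has ratio smaller than $(1+I)/2$ at level $I$. This holds even for identical links with $b_{ij}=b_{ji}$.

*Proof:* See Appendix D. ∎

*2) Implementation discussion:* An iteration takes two rounds, one for the measurement and one for the prices. Each relay must also know its gains to the destinations it disturbs. The value of $T$ is conservative, but it does not depend on $N$, the number of neighbors or the SNRs. Proposition 3 applies to any local iterative method, including a learned one, that stops after $o(\log N)$ steps.

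## IV. Centralized Power Splitting

### A. A Polynomial-Time Algorithm

Let $L=\ln I$, and let $Q$ be the standard Gaussian tail function. Assume that $I$ is large enough that $L\ge2$ and $L^9<I/2$. Consider the following SDP in vectors $\mathbf v_0,\dots,\mathbf v_N$:

$$\begin{aligned}\max\ &\sum_iw_ip_i\\ \text{s.t. }&\|\mathbf v_0\|=1,\qquad p_i=\mathbf v_i\cdot\mathbf v_0=\|\mathbf v_i\|^2,\\ &\mathbf v_i\cdot\mathbf v_j\ge0,\qquad \sum_jb_{ij}\,\mathbf v_i\cdot\mathbf v_j\le L^4p_i .\end{aligned}\tag{2}$$

The last constraint resembles that of [10]. We round by Gaussian thresholds, as in [21], [22]. The sharp constant comes from activating link $i$ with probability proportional to $\sqrt{p_i}$.

> **Algorithm 2: Centralized power splitting**
>
> 1. Solve (2), and let $\mathcal K=\{i:p_i\ge L^{-2}\}$.
> 2. Draw a standard Gaussian vector $\mathbf n$ and standard Gaussian scalars $n_i$, all independent. For $i\in\mathcal K$ put $G_i=\mathbf n\cdot(\mathbf v_i-p_i\mathbf v_0)/\sqrt{p_i}+\sqrt{p_i}\,n_i$.
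> 3. Set $\rho_i=\beta_i$ if $i\in\mathcal K$ and $G_i\ge Q^{-1}(L^9\sqrt{p_i}/I)$. Otherwise set $\rho_i=0$.
> 4. Output the better of $\boldsymbol\rho$ and $(\frac12,\dots,\frac12)$.

As usual, we ignore the exponentially small errors of finite-precision computation.

**Proposition 4.** Algorithm 2 runs in polynomial time. As $I\to\infty$, it has ratio

$$\Big(1+O\Big(\frac{\ln\ln I}{\ln I}\Big)\Big)\frac{I}{2e\ln I}$$

at level $I$, where the implied constant is absolute.

*Proof:* See Appendix E. ∎

### B. Hardness of Approximation

A *unique game* is a bipartite graph, regular on its left side $\mathcal A$, with a permutation $\pi_E$ of $\{1,\dots,M\}$ on each edge $E$. A labeling $\ell$ of the vertices satisfies $E=(a,u)$ if $\ell(a)=\pi_E(\ell(u))$. Let $\mathrm{UG}(c)$ be the statement that for every small $\delta>0$ there is an $M$ for which the following cases are NP-hard to distinguish.

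- *Yes:* some labeling satisfies all the edges at a fraction at least $c-\delta$ of the left vertices.
- *No:* no labeling satisfies more than a fraction $\delta$ of the edges.

**Theorem 1** ([13], [15]). $\mathrm{UG}(1/2)$ holds. The UGC of [14] implies $\mathrm{UG}(1)$.

A proof of the UGC is given in the recent preprint [16]. We keep the dependence explicit, so that the reader can see what rests on it.

**Proposition 5.** Fix $I>e$. On networks of level $I$, it is NP-hard to approximate $\mathrm{OPT}$ within any factor $1\le\alpha<I/(4e\ln I)$. Under the UGC, the same holds for any $1\le\alpha<I/(2e\ln I)$. Both statements hold even for identical links with $b_{ij}=b_{ji}$.

*Proof:* See Appendix F. ∎

A guarantee in expectation can be amplified by repetition. Propositions 4 and 5 therefore give the following threshold.

**Corollary 2.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $I\to\infty$, the best ratio of a randomized polynomial-time algorithm at level $I$ is $\Theta(I/\ln I)$. Under the UGC it is

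$$(1+o(1))\,\frac{I}{2e\ln I}.$$

## V. Extension to Conventional Power Control

In a single-hop interference channel, let $\rho_i$ be the fraction of its peak power that transmitter $i$ uses. The weighted sum-rate is then $U$ with

$$\phi_i(\rho,W)=\omega_i\ln\Big(1+\frac{\rho Z_i}{1+W}\Big),\qquad\omega_i>0.$$

This function satisfies Lemma 1 with $B\equiv1$, by the same proof with $\gamma=\gamma_2$. For $\omega_i=1/2$ it also satisfies Lemma 2, where $\varepsilon$-weak now means $Z_i\le\varepsilon$. The proofs of the propositions use nothing else about the rates.

**Corollary 3.** Propositions 1–5 and Corollary 2 hold for weighted sum-rate maximization in single-antenna interference channels with individual peak power constraints and interference treated as noise. Here the NE is full-power transmission, and the converses hold with equal weights.

## VI. Numerical Results

The table evaluates the bounds of Propositions 1, 2, 3 and 5. The entries are worst-case ratios, not simulation results.

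| Level $I$ | Message-free (attained by the NE) | $o(\log N)$ rounds | Polynomial time (lower bound, UGC) |
|---|---|---|---|
| 0 dB | 2 | 1 to 1.5 | trivial |
| 10 dB | 11 | 5.5 to 6 | trivial |
| 20 dB | 101 | 50.5 to 51 | 3.99 |
| 30 dB | 1001 | 500.5 to 501 | 26.6 |

Proposition 4 is asymptotic and does not apply at these levels. There, our best polynomial-time guarantee is $1+I/2$.

## VII. Conclusions

We have determined how much coordination improves the worst-case sum-rate guarantee in SWIPT relay interference channels. The NE is exactly optimal among message-free algorithms. Local pricing halves its excess loss, and is within an additive $1/2$ of the best ratio attainable in $o(\log N)$ rounds. Under the assumptions of Corollary 2, the polynomial-time threshold is asymptotically $I/(2e\ln I)$.

Our converses use arbitrary gain matrices and weak second hops, so geometric or high-SNR networks may allow better ratios. We have not determined the polynomial-time threshold when source powers and splitting ratios are optimized jointly.

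## Appendix

### A. Proofs of Lemmas 1 and 2

Let $V=1+W$ and $0<\rho<1$. The endpoints follow by continuity. We have

$$\frac1{\gamma_1}=\frac YX+\frac1{X(1-\rho)},\qquad\frac1{\gamma_2}=\frac V{Z\rho}.$$

For DF, $1/\gamma$ is the larger of these. For AF,

$$\frac1\gamma=\frac1{\gamma_1}+\frac1{\gamma_2}+\frac1{\gamma_1\gamma_2}=\frac YX+\frac{(X+Y+1)V}{XZ\rho}+\frac{Z+V}{XZ(1-\rho)}.\tag{3}$$

We also use

$$\ln(1+\theta\gamma)\ge\theta\ln(1+\gamma),\qquad0\le\theta\le1.\tag{4}$$

*(a)* For DF, $\gamma$ is a minimum of concave functions of $\rho$. For AF, (3) shows that $\gamma$ is a constant multiple of a harmonic mean of positive affine functions, so it is concave. Hence $\phi$ is concave in both cases. Minimizing (3) gives

$$B(W)=\Big(1+\sqrt{\tfrac{Z+V}{(X+Y+1)V}}\Big)^{-1}\le\sqrt V\,B(0).$$

For DF, $B(W)$ is the unique solution of $\gamma_1(\rho)=\rho Z/V$. Since $\gamma_1$ is decreasing, $B(W)\ge B(0)$. Thus $B(W)=V\gamma_1(B(W))/Z\le V\gamma_1(B(0))/Z=VB(0)$.

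*(b)* In both cases $1/\gamma$ is non-decreasing in $V$ and $1/(V\gamma)$ is non-increasing in $V$. Apply (4).

*(c)* Moving from $(\rho,0)$ to $(\frac12,I)$ multiplies $1/\gamma_1$ by at most $2$, and $1/\gamma_2$ by $2\rho(1+I)$. It therefore multiplies $1/\gamma$ by at most $2\max\{1,2\rho(1+I)\}$. Apply (4).

*(d)* The function $1/\gamma$ is built by sums, products and maxima from positive constants and the log-convex functions $e^\nu$, $e^{-\xi}$ and $(1-e^\xi)^{-1}$. Hence $\ln\gamma$ is concave in $(\xi,\nu)$. The map $x\mapsto\ln\ln(1+e^x)$ is increasing. It is also concave, since its second derivative has the sign of $\ln(1+e^x)-e^x$. This proves Lemma 1.

The first claim of Lemma 2 follows from $\ln(1+\gamma)\le\gamma\le\gamma_2$. For the second, take $\rho_i=1-\varepsilon$ on $\mathcal S$ and $\rho_i=0$ elsewhere. A link in $\mathcal S$ has $\gamma_1=2/\varepsilon$ and $\gamma_2=(1-\varepsilon)Z_i\le\varepsilon$. For either protocol,

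$$\varepsilon\ge\gamma\ge\frac{\gamma_1\gamma_2}{2+\gamma_1}\ge(1-\varepsilon)\gamma_2.$$

Hence $\ln(1+\gamma)\ge(1-\varepsilon)\gamma\ge(1-\varepsilon)^3Z_i$. ∎

### B. Proofs of Proposition 1 and Corollary 1

At the NE, link $i$ does at least as well as it would with $\beta_i$. By Lemma 1(b), its rate is at least $w_i/(1+I_i)$. Since $\mathrm{OPT}\le\sum_iw_i$, (1) follows.

For the converse, take $N$ $\varepsilon$-weak links with $Z_n=\varepsilon^{N+1-n}$. Let $b_{nj}=I/n$ for $j<n$, and $b_{nj}=0$ otherwise. For any profile, put $m_n=\frac1n\sum_{j<n}\rho_j\in[0,1]$. Then

$$W_n=Im_n,\qquad \rho_n=m_n+(n+1)(m_{n+1}-m_n).$$

In particular $|m_{n+1}-m_n|\le1/(n+1)$. With $H_N=\sum_{n=1}^N1/(n+1)$, we obtain

$$\sum_{n=1}^N\frac1{n+1}\,\frac{\rho_n}{1+W_n}\le\frac{H_N}{1+I}+\sum_{n=1}^N\frac{m_{n+1}-m_n}{1+Im_n}.$$

The function $A(m)=I^{-1}\ln(1+Im)$ has $A'(m)=1/(1+Im)$ and $A''\ge-I$. By Taylor's theorem, the last sum is at most

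$$A(m_{N+1})-A(m_1)+\frac I2\sum_{n\ge1}(n+1)^{-2}\le1+I.$$

Now run any message-free algorithm on this network and take expectations. Some index $n$ must satisfy

$$\mathbb E\,\frac{\rho_n}{1+W_n}\le\frac1{1+I}+\frac{1+I}{H_N}.$$

Change $Z_k$ to $\varepsilon Z_n/N$ for every $k>n$. None of these links is upstream of links $1,\dots,n$, so $\rho_1,\dots,\rho_n$ are unchanged. In the new network, $\sum_{k\neq n}Z_k\le3\varepsilon Z_n$. Lemma 2 gives

$$\mathbb E\,U\le\frac{Z_n}2\Big(\frac1{1+I}+\frac{1+I}{H_N}+3\varepsilon\Big),\qquad\mathrm{OPT}\ge(1-\varepsilon)^3\frac{Z_n}2.$$

Letting $N\to\infty$ and $\varepsilon\to0$ proves Proposition 1.

For Corollary 1(a), note that $w_i$ depends only on $(g_{ni})_n$ and $h_{ii}$, while $I_i$ depends only on other gains. They are therefore independent, and the claim follows from the first inequality in (1) and Jensen's inequality.

For (b), rewrite (3) as

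$$\frac1\gamma=\frac1X\Big[Y+\frac1{1-\rho}+\frac V{\eta|h_{ii}|^2\rho}+\frac V{Z\rho(1-\rho)}\Big].$$

At full source power, $Y+\frac1{1-\rho}\le\frac{1+I}{1-\rho}$ and $V\le1+I$. Lowering source powers can only lower $X$ and $Z$. So for a given $\rho$, the value of $1/\gamma$ at full power is at most $1+I$ times its value under any other design. The same holds for DF. Link $i$ is free to choose that $\rho$ at the NE, so (4) completes the proof. ∎

### C. Proof of Proposition 2

By Jensen's inequality,

$$\ln\frac{I+e}{I+1}=\int_0^1\frac{e^x}{I+e^x}\,dx\le\frac{e-1}{I+e-1}<\frac2{I+2}.$$

Thus $\frac{1+I}{1+I/2}<\kappa<2$, and $0<\varepsilon<1$.

Put $\bar w=\sum_iw_i$, and define

$$\Gamma_i(\boldsymbol\rho)=\frac{(1+I)\,\phi_i(\rho_i,W_i(\boldsymbol\rho))}{w_i},\qquad\Psi(\boldsymbol\rho)=\sum_i\frac{w_i}{\bar w}\ln\Gamma_i(\boldsymbol\rho).$$

Jensen's inequality also gives

$$U(\boldsymbol\rho)\ge\frac{\bar w}{1+I}\,e^{\Psi(\boldsymbol\rho)}.\tag{5}$$

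*(1) A profile with large $\Psi$.* Let $\boldsymbol\rho^o$ be optimal. We may assume $\rho_i^o\le(1+I)\beta_i$, because by Lemma 1(a),(b), reducing a larger ratio to this value lowers no rate. Put $s=1/e$ and $\boldsymbol\rho'=s\boldsymbol\beta+(1-s)\boldsymbol\rho^o$.

Fix $i$. Let $V=1+W_i(\boldsymbol\rho^o)$, and write the rate of link $i$ under $\boldsymbol\rho^o$ as $y_iw_i$, with $y_i\in[0,1]$. The number $V'=s(1+I)+(1-s)V$ satisfies $1+W_i(\boldsymbol\rho')\le V'$ and $V\le V'\le1+I$. By Lemma 1(b) and concavity,

$$\phi_i(\rho_i',W_i(\boldsymbol\rho'))\ge\frac V{V'}\,\phi_i(\rho_i',V-1)\ge\frac V{V'}\Big(\frac{sw_i}V+(1-s)y_iw_i\Big).$$

Hence

$$\Gamma_i(\boldsymbol\rho')\ge\frac{(1+I)\,(s+(1-s)Vy_i)}{V'}.$$

For fixed $V$, the right side is affine in $y_i$. It is at least $s$ at $y_i=0$, and at least $(1+I)/(1+sI)=e^{\kappa-1}$ at $y_i=1$. Concavity of the logarithm gives $\ln\Gamma_i(\boldsymbol\rho')\ge\kappa y_i-1$. Averaging over $i$ and using $e^{x-1}\ge x$, we get

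$$e^{\Psi(\boldsymbol\rho')}\ge\kappa\,\mathrm{OPT}/\bar w.\tag{6}$$

*(2) Smoothing.* Since $\phi_i$ is concave and non-negative in $\rho$, the function $\phi_i/\rho$ is non-increasing and $\phi_i/(1-\rho)$ is non-decreasing. So on $\{\xi\le-\varepsilon\}$, $\psi_i$ is $(1/\varepsilon)$-Lipschitz in $\xi$. By Lemma 1(b), it is non-increasing and $1$-Lipschitz in $\nu$. It follows that $|\tilde\psi_i-\psi_i|\le2\varepsilon$ and $|\partial_2\tilde\psi_i|\le1$. Both partial derivatives of $\tilde\psi_i$ are averaged difference quotients with step $\varepsilon^2$, so they are $(2/\varepsilon^3)$-Lipschitz in each variable.

Let $\nu_i(\boldsymbol\xi)=\ln(1+\sum_jb_{ij}e^{\xi_j})$, which is convex. On the box $\prod_iJ_i$ define

$$\tilde\Psi(\boldsymbol\xi)=\sum_i\frac{w_i}{\bar w}\Big[\tilde\psi_i(\xi_i,\nu_i(\boldsymbol\xi))+\ln\frac{1+I}{w_i}\Big].$$

This function is concave by Lemma 1(b),(d), and it is within $2\varepsilon$ of $\Psi(e^{\boldsymbol\xi})$.

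Each $J_i$ has length at most $D$. Along any segment in the box, parametrized by $[0,1]$, we thus have $|\nu_i'|\le D$ and $0\le\nu_i''\le D^2$. The derivative of $\tilde\Psi$ along the segment is therefore Lipschitz with constant $8D^2/\varepsilon^3+D^2\le C:=9D^2/\varepsilon^3$.

*(3) Convergence.* We have $\bar w\,\partial\tilde\Psi/\partial\xi_j=w_j\partial_1\tilde\psi_j-\rho_j\sum_i\lambda_ib_{ij}$. Hence the vector $\boldsymbol\zeta$ in Algorithm 1 maximizes the linearization of $\tilde\Psi$ over the box. Let $\Delta_t$ be the gap to $\max\tilde\Psi$ after $t$ iterations, and let $\theta_t=2/(t+2)$. Concavity and the Lipschitz bound give

$$\Delta_{t+1}\le(1-\theta_t)\Delta_t+C\theta_t^2/2.$$

By induction, $\Delta_t\le2C/(t+2)$ for $t\ge1$. In particular $\Delta_T\le\varepsilon$.

The point $(\ln\rho_i'-\varepsilon)_i$ lies in the box. By Lemma 1(a),(b), $\Psi(e^{-\varepsilon}\boldsymbol\rho')\ge\Psi(\boldsymbol\rho')-\varepsilon$. The output therefore has $\Psi\ge\Psi(\boldsymbol\rho')-6\varepsilon$. By (5) and (6), its sum-rate is at least

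$$\frac{e^{-6\varepsilon}\kappa}{1+I}\,\mathrm{OPT}=\frac{\mathrm{OPT}}{1+I/2}.\qquad∎$$

### D. Proof of Proposition 3

We use the high-girth argument of Linial [19]. By [20], for arbitrarily large $d$ there are infinitely many $n$ for which some $d$-regular graph on $n$ vertices has the following properties. Its girth is at least $\frac23\log_{d-1}n$, and all its adjacency eigenvalues but one have modulus at most $2\sqrt{d-1}$.

Let $\mathcal H_1$ consist of two disjoint copies of this graph, and let $\mathcal H_2$ be its bipartite double cover. Both are $d$-regular on $N=2n$ vertices and satisfy the girth bound. Place identical $\varepsilon$-weak links with $Z_i=\varepsilon$ at the vertices. Set $b_{ij}=I/d$ on edges and $b_{ij}=0$ elsewhere, and index the links uniformly at random.

Under a $k$-round algorithm, the rate of a link is determined by the common information and the indexed ball of radius $k+2$ around it. If $k=o(\log N)$ and $N$ is large, this ball is a tree, with the same distribution in $\mathcal H_1$ and $\mathcal H_2$. So the expected sum-rate is the same in both networks.

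Consider any profile on one component of $\mathcal H_1$, with mean $\mu$. By the eigenvalue bound, the root mean square of $W_i-I\mu$ is at most $2I/\sqrt d$. Therefore

$$\frac1n\sum_i\frac{\rho_i}{1+W_i}\le\frac\mu{1+I\mu}+\frac{2I}{\sqrt d}\le\frac1{1+I}+\frac{2I}{\sqrt d}.$$

By Lemma 2, some indexing of $\mathcal H_2$ has

$$\mathbb E\,U\le\frac{N\varepsilon}2\Big(\frac1{1+I}+\frac{2I}{\sqrt d}\Big).$$

Activating one side of $\mathcal H_2$ shows that $\mathrm{OPT}\ge(1-\varepsilon)^3N\varepsilon/4$. Taking $d$ large and $\varepsilon$ small completes the proof. ∎

### E. Proof of Proposition 4

*(1) The SDP bounds the optimum.* Let $U_0=\sum_i\phi_i(\frac12,I)$, so that $U_0\le U(\frac12,\dots,\frac12)$. For an optimal $\boldsymbol\rho^o$, write $W_i^o=W_i(\boldsymbol\rho^o)$ and put

$$\mathcal S=\{i:\rho_i^o\ge L^{-2},\ W_i^o\le L^2\}.$$

We claim that every $i\notin\mathcal S$ satisfies

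$$\phi_i(\rho_i^o,W_i^o)\le4(1+I)L^{-2}\phi_i(\tfrac12,I).$$

If $\rho_i^o<L^{-2}$, this follows from Lemma 1(b),(c). If $W_i^o>L^2$, Lemma 1(b) bounds the rate by $(1+I)L^{-2}\phi_i(\rho_i^o,I)$, and concavity gives $\phi_i(\rho_i^o,I)\le2\phi_i(\frac12,I)$.

For $i\in\mathcal S$ we have $\sum_{j\in\mathcal S}b_{ij}\le L^2W_i^o\le L^4$. So taking $\mathbf v_i=\mathbf v_0$ on $\mathcal S$ and $\mathbf v_i=\mathbf 0$ elsewhere is feasible in (2). The SDP value is thus at least $\sum_{i\in\mathcal S}w_i$.

By Lemma 1(c), $w_i\le4(1+I)\phi_i(\frac12,I)$. Hence the links outside $\mathcal K$ contribute at most $4(1+I)L^{-2}U_0$ to the SDP value. Altogether,

$$\mathrm{OPT}\le\sum_{i\in\mathcal K}w_ip_i+8(1+I)L^{-2}U_0.\tag{7}$$

*(2) Interference at an active link.* The constraints give $p_i\le1$ and $\|\mathbf v_i-p_i\mathbf v_0\|^2=p_i(1-p_i)$. So the $G_i$ are jointly Gaussian with unit variance, and

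$$\mathbb E\,G_iG_j=\frac{\mathbf v_i\cdot\mathbf v_j-p_ip_j}{\sqrt{p_ip_j}},\qquad i\ne j.$$

Write $q_i=L^9\sqrt{p_i}/I$ and $t_i=Q^{-1}(q_i)$. Then $t_i\ge t:=Q^{-1}(L^9/I)>0$. Put $\Lambda=(1-1/L)t^2$. The standard Gaussian tail estimate gives $\Lambda=2L-O(\ln L)$.

Fix $i\in\mathcal K$. Call $j\in\mathcal K\setminus\{i\}$ *exceptional* if $\mathbf v_i\cdot\mathbf v_j>p_ip_j/L$. Such a $j$ has $\mathbf v_i\cdot\mathbf v_j>p_i/L^3$. By (2), the sum of $b_{ij}$ over exceptional $j$ is at most $L^7$.

For any other $j\in\mathcal K\setminus\{i\}$, the correlation of $G_i$ and $G_j$ is $-r$, with $(1-1/L)\sqrt{p_ip_j}\le r<1$. We use the inequality $Q(y+z)\le e^{-yz}Q(y)$, valid for $y,z\ge0$. For $x\ge t_i$,

$$\Pr(G_j\ge t_j\mid G_i=x)=Q\Big(\frac{t_j+rx}{\sqrt{1-r^2}}\Big)\le Q(t_j+rt)\le q_je^{-rt^2}.$$

Since $ye^{-zy}\le1/(ez)$ for $z>0$,

$$q_je^{-rt^2}\le\frac{L^9}I\sqrt{p_j}\,e^{-\Lambda\sqrt{p_ip_j}}\le\frac{L^9}{Ie\Lambda\sqrt{p_i}}.$$

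Using $\rho_j\le1$ and $\sum_jb_{ij}\le I$, we conclude that

$$\mathbb E[W_i\mid G_i\ge t_i]\le L^7+\frac{L^9}{e\Lambda\sqrt{p_i}}.$$

*(3) Expected rate.* An active link has rate at least $w_i/(1+W_i)$. By Jensen's inequality, the expected rate of link $i$ under the profile of step 3 is at least

$$\frac{w_iq_i}{1+L^7+L^9/(e\Lambda\sqrt{p_i})}\ge\frac{w_ip_i}{I\,\big(2L^{-2}+1/(e\Lambda)\big)}.$$

Combining this with (7), the output satisfies

$$\mathrm{OPT}\le\Big(\frac I{e\Lambda}+\frac{10(1+I)}{L^2}\Big)\,\mathbb E\,U.$$

Substituting $\Lambda=2L-O(\ln L)$ gives the stated ratio. The running time is that of an SDP of order $N+1$. ∎

### F. Proof of Proposition 5

The reduction uses the long-code framework of [23] and the biased gadget of [12]. What is specific to the sum-rate is Lemma 3 below.

Let $\Omega$ be a finite set with the uniform measure. For $f:\Omega^M\to[0,1]$, expand $f$ in a product orthonormal basis that contains the constant function. The low-degree influence $\mathrm{Inf}^{\le k}_l(f)$ is the sum of the squared coefficients of the terms that involve coordinate $l$ and at most $k$ coordinates in all. It is convex in $f$ and at most $1$, and $\sum_l\mathrm{Inf}_l^{\le k}(f)\le k$.

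**Theorem 2** ([24, Thm. 3.1]; [25], [26]). Let $K$ be a symmetric Markov matrix on $\Omega$ whose largest nontrivial eigenvalue modulus is $r<1$. For every $\varepsilon'>0$ there are $k$ and $\tau>0$, independent of $M$, with the following property. If $f,\tilde f:\Omega^M\to[0,1]$ and $\mathrm{Inf}_l^{\le k}(f)<\tau$ for all $l$, then

$$\mathbb E[\tilde f\cdot K^{\otimes M}f]\ge(\mathbb E\tilde f\cdot\mathbb Ef)^{1/(1-r)}-\varepsilon'.$$

This combines two results. The theorem in [24], which needs low influences for only one of the two functions, gives the lower bound $\Pr(G\in\mathcal I,\,G'\in\mathcal I')-\varepsilon'$. Here $G,G'$ are standard Gaussians with correlation $r$, and $\mathcal I,\mathcal I'$ are opposite half-lines of measures $\mathbb E\tilde f$ and $\mathbb Ef$. Borell's reverse hypercontractive inequality [25], [26] bounds this probability below by $(\mathbb E\tilde f\cdot\mathbb Ef)^{1/(1-r)}$.

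*(1) The gadget.* By continuity of the claimed bounds, we may assume that $I$ is rational. Fix rational $p,\varepsilon\in(0,\frac12)$ and let $r=p/(1-p)$. Choose $\Omega$ with $|\Omega|\ge2I/\varepsilon$, having a subset $\Omega_1$ of measure $p$. Put

$$\chi=\frac{\mathbf 1_{\Omega_1}-p}{\sqrt{p(1-p)}},\qquad K(x,y)=\frac{1-r\chi(x)\chi(y)}{|\Omega|}.$$

The numerator of $K(x,y)$ is $0$, $1+r$ or $1-r^2$ according as two, one or none of $x,y$ lie in $\Omega_1$. So $K$ is a symmetric Markov matrix with entries at most $\varepsilon/I$. Its eigenvalues are $1$, $-r$ and $0$. Define

$$F(f)=\mathbb E\Big[\frac f{1+I\,K^{\otimes M}f}\Big].$$

**Lemma 3.** There are $k$ and $\tau>0$, independent of $M$, such that $F(f)\le I^{2p-1}+\varepsilon$ whenever $f:\Omega^M\to[0,1]$ has $\mathrm{Inf}_l^{\le k}(f)<\tau$ for all $l$.

*Proof:* Let $\tilde f=f/(1+IK^{\otimes M}f)$. Put $m=\mathbb E\tilde f=F(f)$ and $\mu=\mathbb Ef\ge m$. We may assume $m>\varepsilon$. Since $\tilde f\cdot K^{\otimes M}f\le f/I$ pointwise, Theorem 2 gives

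$$(m\mu)^{1/(1-r)}\le\mu/I+\varepsilon'.$$

Dividing by $\mu$ and using $\mu\ge m>\varepsilon$, we get

$$m^{(1+r)/(1-r)}\le1/I+\varepsilon'/\varepsilon.$$

As $(1-r)/(1+r)=1-2p$, the claim follows for small enough $\varepsilon'$. ∎

*(2) The network.* Assume $\mathrm{UG}(c)$, and take a unique game with $\delta\le\min\{\varepsilon,\varepsilon\tau^2/(4k)\}$. Create one $\varepsilon$-weak link with $Z=\varepsilon$ for each pair $(a,x)\in\mathcal A\times\Omega^M$. Write $(x\circ\pi)_l=x_{\pi(l)}$.

Define a Markov matrix $\Pi$ on the links as follows. From $(a,x)$, choose a uniform edge $E=(a,u)$ at $a$, and then a uniform edge $E'=(a',u)$ at $u$. Move to $(a',x')$, where $x'\circ\pi_{E'}$ is drawn from $K^{\otimes M}(x\circ\pi_E,\cdot)$.

By left-regularity, $\Pi$ is symmetric. Its entries are at most $\varepsilon/I$. Set $b_{ij}=I\,\Pi_{ij}$ for $i\ne j$. This network has level $I$ and is constructed in polynomial time.

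*(3) Yes case.* Let $\ell$ be the promised labeling. Let $\mathcal S$ consist of the links $(a,x)$ for which all edges at $a$ are satisfied and $x_{\ell(a)}\in\Omega_1$. Then $|\mathcal S|\ge(c-\varepsilon)pN$.

Take two links $(a,x),(a',x')\in\mathcal S$, and edges $E,E'$ as above. Coordinate $\ell(u)$ of both $x\circ\pi_E$ and $x'\circ\pi_{E'}$ lies in $\Omega_1$. Since $K$ vanishes on $\Omega_1\times\Omega_1$, the two links do not interfere. Lemma 2 gives

$$\mathrm{OPT}\ge(1-\varepsilon)^3(c-\varepsilon)\,p\cdot\frac{N\varepsilon}2.\tag{8}$$

*(4) No case.* Given any profile $\boldsymbol\rho$, let $f_a(x)=\rho_{(a,x)}$. For a right vertex $u$, let $\bar f_u(z)$ be the average of $f_a(z\circ\pi_E^{-1})$ over the edges $E=(a,u)$ at $u$. Then

$$(\Pi\boldsymbol\rho)_{(a,x)}=\mathbb E_{E=(a,u)}\,(K^{\otimes M}\bar f_u)(x\circ\pi_E),$$

where $E$ is a uniform edge at $a$. Removing the diagonal of $\Pi$ costs little: $W_i\ge I(\Pi\boldsymbol\rho)_i-\varepsilon$. The map $y\mapsto1/(1+y)$ is convex and $1$-Lipschitz on $[0,\infty)$. Therefore

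$$\frac1N\sum_i\frac{\rho_i}{1+W_i}\le\varepsilon+\mathbb E_{E=(a,u)}\mathbb E_x\frac{f_a(x)}{1+I(K^{\otimes M}\bar f_u)(x\circ\pi_E)}=\varepsilon+\mathbb E_uF(\bar f_u).\tag{9}$$

Here $E$ is uniform over all edges, and $u$ is its right endpoint.

Call $u$ *influential* if $\mathrm{Inf}^{\le k}_l(\bar f_u)\ge\tau$ for some $l$, and let $\ell(u)$ be such an $l$. Give each left vertex $a$ the list $\{l:\mathrm{Inf}_l^{\le k}(f_a)\ge\tau/2\}$, which has at most $2k/\tau$ elements. By convexity of influences, at least a fraction $\tau/2$ of the edges $E=(a,u)$ at an influential $u$ have $\pi_E(\ell(u))$ in the list of $a$.

Label each $a$ uniformly from its list, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr(u\text{ influential})\cdot\tau^2/(4k)$. This fraction is at most $\delta$, so $\Pr(u\text{ influential})\le\varepsilon$.

Since $F\le1$, Lemma 3 gives $\mathbb E_uF(\bar f_u)\le I^{2p-1}+2\varepsilon$. By (9) and Lemma 2,

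$$\mathrm{OPT}\le(I^{2p-1}+3\varepsilon)\cdot\frac{N\varepsilon}2.\tag{10}$$

*(5) The gap.* As $\varepsilon\to0$, the ratio of the bounds (8) and (10) tends to $c\,p\,I^{1-2p}$. Let $p$ tend to $1/(2\ln I)$, which is below $1/2$ because $I>e$. The ratio then tends to

$$c\cdot\frac I{2e\ln I}.$$

By Theorem 1 we may take $c=1/2$ unconditionally, and $c=1$ under the UGC. ∎
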